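# Positivity of Gaussian kernel quadrature at scaled Gauss–Hermite nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves that the Gaussian kernel quadrature weights for the Gaussian measure at scaled Gauss–Hermite nodes are positive for every number of nodes $N$ and every length-scale $\ell$, as Karvonen and Särkkä conjectured. Their closed form approximate weights are shown to be positive as well. The proof represents each cardinal function by a probability density and controls this density through an exact identity. The size of every weight is then determined up to absolute constants. It follows that the rules are stable uniformly in $N$ and $\ell$, converge for all bounded continuous integrands precisely when $N\ell\to\infty$, and attain the optimal rate for finitely smooth integrands, up to a logarithmic factor, when $\ell$ decreases suitably. The results extend to tensor product grids.

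## 1 Introduction

Let
$$k(x,y)=\exp\Big(-\frac{(x-y)^2}{2\ell^2}\Big)$$
be the Gaussian kernel with length-scale $\ell>0$, and write $\mu(f)$ for the integral of $f$ against the standard normal distribution $\mu$. The *kernel quadrature rule* at distinct nodes $x_1,\dots,x_N$ is $Q_k(f)=\sum_n w_nf(x_n)$, where
$$\sum_{n=1}^N k(x_m,x_n)w_n=\mu\big(k(x_m,\cdot)\big),\qquad m=1,\dots,N. \tag{1.1}$$
These weights minimise the worst-case error in the reproducing kernel Hilbert space $\mathcal H$ of $k$. They are also the weights of Bayesian quadrature [9]. Nothing in (1.1) makes them positive or limits their size. This matters because $\mathcal H$ contains only entire functions, and the behaviour of the rule for rougher or perturbed integrands depends on $\sum_n|w_n|$.

Karvonen and Särkkä [6] proposed the nodes
$$x_n=t_n/\beta,\qquad \beta=(1+4/\ell^2)^{1/4}, \tag{1.2}$$
where $t_1<\dots<t_N$ are the zeros of the probabilists' Hermite polynomial $\mathrm H_N$. By truncating the Mercer expansion of $k$ as in [2], they obtained closed form *approximate weights* $\widetilde w_n$. Their experiments suggested that both $w_n$ and $\widetilde w_n$ are always positive, and their convergence theorem assumes a bound on $\sum_n|\widetilde w_n|$.

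General theory gives much less. At least half of the weights are positive for arbitrary nodes, and all are positive at locally optimal nodes, which are not known explicitly [4, 8, 10]. Karvonen, Oates and Girolami [5] constructed exponentially convergent scaled Gauss–Hermite rules with positive weights, but those weights do not solve (1.1). We know of no explicit family of nodes for which the solution of (1.1) has been proved positive for all $N$ and $\ell$.

We show that (1.2) is such a family. More precisely, Theorem 2.9 states that
$$w_n\ \ge\ \tfrac19\,p_n\,\omega_n\ >\ 0\qquad\text{for all }N\ge1,\ \ell>0,\ 1\le n\le N.$$
Here
$$\omega_n=\beta^{-1}w_n^{\rm GH}\,\mathrm e^{(\beta^2-1)x_n^2/2}$$
is the Gauss–Hermite weight $w_n^{\rm GH}$ after the change of variables (1.2), and $p_n\in(0,1)$ is the sum of the first $N$ terms of the Mercer expansion of $k(x_n,x_n)=1$. The other results are as follows.

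- The approximate weights are positive, and the stronger polynomial inequality conjectured in [6, Section 2.4] holds (Theorem 2.4).
- Theorem 2.11 gives matching upper and lower bounds for every $w_n$. It also shows that $\widetilde w_n/w_n\to1$ uniformly in $n$ as $N\min(\ell,1)^3\to\infty$. In contrast, $w_N/\omega_N\to0$ as $N\ell^3\to0$, so positivity extends to a range where $w_n$ is far from $\omega_n$.
- The sum of the weights is bounded by an absolute constant. If $\ell$ varies with $N$, the rules converge for all bounded continuous integrands if and only if $N\ell\to\infty$ (Theorem 3.1).
- For integrands with $r$ bounded derivatives, a length-scale of order $(\log N)/N$ gives the error $O(N^{-r}(\log N)^{r/2})$ (Theorem 3.3).
- Section 4 contains the corresponding statements for tensor product rules.

The nodes (1.2) are the zeros of a Mercer eigenfunction. Melkman and Micchelli [7] showed that such nodes are optimal for $L^2$-approximation with totally positive kernels. From their theory we take the idea of counting zeros of combinations of the eigenfunction and the kernel translates at its zeros. The counting uses standard variation diminishing arguments [3], and our estimates for Hermite functions use the methods of Sturm and Sonin [11]. The new ingredients are Theorem 2.6 and Lemma 2.7, which reduce positivity to an inequality for a single Hermite function.

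## 2 Positivity of the weights

The main result of this section is Theorem 2.9. We first collect some facts about Hermite functions, which already settle the case of the approximate weights. We then analyse the cardinal functions, prove the main result, and determine the size of the weights.

### 2.1 Eigendecomposition in the Hermite variable

Define $\tau>0$ by $\ell=2\sinh(\tau/2)$, and set
$$\lambda=\mathrm e^{-\tau},\qquad \kappa=\tanh(\tau/2)=\beta^{-2},\qquad \sigma^2=2\sinh\tau,\qquad E=N+\tfrac12 .$$
In the variable $t=\beta x$ the kernel is $G(t-s)$ and $\mathrm d\mu=\sqrt{\kappa/(2\pi)}\,\rho(t)^2\,\mathrm dt$, where
$$G(t)=\mathrm e^{-t^2/(2\sigma^2)},\qquad \rho(t)=\mathrm e^{-\kappa t^2/4}.$$
Write $G_c=G(\cdot-c)$, and let $T$ be convolution with the probability density $G/(\sqrt{2\pi}\sigma)$. Integrals without limits are Lebesgue integrals over $\mathbb R$.

The Hermite functions $\psi_i(t)=(2\pi)^{-1/4}(i!)^{-1/2}\mathrm H_i(t)\mathrm e^{-t^2/4}$ are orthonormal in $L^2(\mathbb R)$. With $\varphi_i=\psi_i/\rho$, Mehler's formula reads
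$$G(t-s)=\sqrt{2\pi}\,\sigma\sum_{i=0}^\infty\lambda^{i+1/2}\varphi_i(s)\varphi_i(t),\qquad T(\rho\psi_i)=\lambda^{i+1/2}\varphi_i. \tag{2.1}$$
Thus the $\varphi_i$ are, up to a common factor, the Mercer eigenfunctions of $k$ for $\mu$. The eigenvalues are $(1-\lambda)\lambda^i$.

We abbreviate $\psi=\psi_N$, $\varphi=\varphi_N$ and $q(t)=E-t^2/4$. Then $\psi''+q\psi=0$ and
$$t\psi=\sqrt N\psi_{N-1}+\sqrt{N+1}\,\psi_{N+1},\qquad 2\psi'=\sqrt N\psi_{N-1}-\sqrt{N+1}\,\psi_{N+1}. \tag{2.2}$$

All the weights are symmetric, so **we fix a node $t_j\ge0$** and put
$$\xi=\xi_j=\sqrt{q(t_j)},\qquad y=y_j=\tau\xi_j^2,\qquad h=\pi/\xi .$$
For $N\ge2$, Gershgorin's theorem applied to the Jacobi matrix gives $t_N\le\sqrt{N-1}+\sqrt{N-2}$. Hence
$$\xi^2\ge2\quad\text{and}\quad y\ge2\tau\qquad(N\ge2). \tag{2.3}$$
The Christoffel–Darboux formula and two immediate consequences of it are
$$\frac{\psi'(t_j)\psi(t)}{t-t_j}=\sum_{i<N}\psi_i(t_j)\psi_i(t),\qquad \sum_{i<N}\psi_i(t_j)^2=\psi'(t_j)^2,\qquad \int\frac{\psi(t)^2}{(t-t_j)^2}\,\mathrm dt=1. \tag{2.4}$$
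In this notation,
$$\omega_j=\frac{\sqrt{\kappa/(2\pi)}}{\varphi'(t_j)^2},\qquad p_j=\sqrt{2\pi}\,\sigma\sum_{i<N}\lambda^{i+1/2}\varphi_i(t_j)^2 .$$

### 2.2 Hermite functions between their zeros

Put $t_{N+1}=\infty$. We call the intervals $(t_n,t_{n+1})$ *arches* and write $a_n=\int_{t_n}^{t_{n+1}}|\varphi|$.

**Lemma 2.1.**

(i) *We have $t_{j+1}\ge t_j+h$, and for $0\le u\le h$,*
$$|\psi'(t_j)|\,\xi^{-1}\sin(\xi u)\le|\psi(t_j+u)|\le|\psi'(t_j)|\,u .$$

(ii) *If $t_j>0$, then $a_{j-1}<\int_{t_j}^{t_j+h}|\varphi|\le a_j$. This also holds for $\kappa=0$.*

(iii) *We have $\pi^{-1}\sqrt{N/E}\;\xi\le\psi'(t_j)^2\le\xi$.*

*Proof.* Since $q\le\xi^2$ on $[t_j,\infty)$, Sturm comparison gives the first claim and the lower bound in (i). The upper bound holds because on the arch $|\psi|$ is concave while $q>0$ and decreasing afterwards.

For (ii), the inequality $q\ge\xi^2$ on $[-t_j,t_j]$ gives $t_j-t_{j-1}\le h$. Since $q(t_j+u)<q(t_j-u)$, comparison also gives $|\psi(t_j-u)|<|\psi(t_j+u)|$ for $0<u\le t_j-t_{j-1}$. Finally, $\rho(t_j+u)\le\rho(t_j-u)$.

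By (i) and (2.4),
$$1\ge\frac{\psi'(t_j)^2}{\xi}\int_0^\pi\frac{\sin^2x}{x^2}\,\mathrm dx\ge\frac{\psi'(t_j)^2}{\xi}.$$
For the lower bound in (iii), let $A=q^{-1/2}$ and $F=A\psi'^2-A'\psi\psi'+(Aq+A''/2)\psi^2$. The Taylor coefficients of $A$ are non-negative, so $F'=A'''\psi^2/2\ge0$ on $[0,t_j]$. Therefore
$$\psi'(t_j)^2/\xi=F(t_j)\ge F(0)\ge E^{-1/2}\psi'(0)^2+E^{1/2}\psi(0)^2 .$$
Wallis' inequality gives $\psi_{2m}(0)^2=(2\pi)^{-1/2}4^{-m}\binom{2m}m\ge\pi^{-1}(2m+1)^{-1/2}$. Also $\psi'(0)^2=N\psi_{N-1}(0)^2$. So $\pi F(0)\ge\sqrt{N/E}$ for odd $N$, and $\pi F(0)\ge\sqrt{E/(N+1)}\ge\sqrt{N/E}$ for even $N$. ∎

**Lemma 2.2.**

(i) *If $(c,b)$ is contained in an arch, then*
$$\Big(\int_c^b|\psi|\Big)^2\le4\int_c^b\min(t-c,\,b-t)\,\psi(t)^2\,\mathrm dt .$$

(ii) *If $0\le t_n<b\le t_{n+1}$, then*
$$\int_{t_n}^b|\varphi|\le B\int_{t_n}^b|\psi|,\qquad B=\lambda^{-E/2}\sqrt{\cosh(\tau/2)} .$$

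*Proof.* On an arch $|\psi|$ is log-concave, being a product of a Gaussian and the factors $|t-t_i|$. Thus $|\psi(s)\psi(s')|\le\psi((s+s')/2)^2$, and integration over $(c,b)^2$ gives (i).

For (ii), the mean of the increasing function $1/\rho$ with respect to $|\psi|\,\mathrm dt$ on $(t_n,b)$ increases with $b$. So we may take $b=t_{n+1}$. Let $J(s)=\int_{t_n}^{t_{n+1}}|\psi|\,\mathrm e^{st^2/4}\,\mathrm dt$ for $0\le s<1$. Multiply $|\psi|''+q|\psi|=0$ by $\mathrm e^{st^2/4}$ and integrate by parts twice. The boundary terms are non-positive, whence
$$(1-s^2)J'(s)\le(E+s/2)J(s).$$
Integration from $0$ to $\kappa$ gives $J(\kappa)\le BJ(0)$. ∎

Define $d(\tau)=\tau-2\tanh(\tau/2)$. This function is convex and vanishes at zero, and
$$0\le 2d(\tau/2)\le d(\tau)\le\tau^3/12. \tag{2.5}$$

**Lemma 2.3.** *For every $0<\tau_0\le\tau$,*
$$p_j\ge\sqrt{4\pi\sinh\tau_0}\;\psi'(t_j)^2\exp\big(-\tau_0\xi^2/3-d(\tau_0)\,t_j^2/4\big).$$

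*Proof.* By (2.1), $p_j=\sum_{i<N}\lambda^i\psi_i(t_j)^2\big/\sum_{i\ge0}\lambda^i\psi_i(t_j)^2$, which increases with $\tau$. It is therefore enough to treat $\tau_0=\tau$. Apply $\mathrm d^2/\mathrm dt^2+q$ to the first identity in (2.4) and evaluate at $t_j$. Since $\psi'''(t_j)=-\xi^2\psi'(t_j)$, this yields
$$\sum_{i<N}(N-i)\psi_i(t_j)^2=\tfrac23\xi^2\psi'(t_j)^2 .$$
Jensen's inequality now gives $\sum_{i<N}\lambda^{i+1/2}\psi_i(t_j)^2\ge\psi'(t_j)^2\lambda^{E-2\xi^2/3}$. Multiply by $\sqrt{2\pi}\sigma/\rho(t_j)^2$ and use $E=\xi^2+t_j^2/4$. ∎

### 2.3 Approximate weights

The approximate weights of [6] can be written as
$$\widetilde w_j=\omega_jS(t_j),\qquad S(t)=\sqrt{1+\lambda}\;\mathrm e^{-(1-\kappa)t^2/4}R_{\lambda,N}(t),\qquad R_{\lambda,N}=\sum_{m=0}^{\lfloor(N-1)/2\rfloor}\frac{\lambda^m}{2^mm!}\mathrm H_{2m}.$$
The next theorem is a positivity result for Cotes numbers, of the kind studied for other nodes in [1].

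**Theorem 2.4.** *The polynomial $R_{\lambda,N}$ is positive on $\mathbb R$ for all $N\ge1$ and $0<\lambda\le1$. In particular, $\widetilde w_j>0$.*

*Proof.* We allow $\lambda=1$, which corresponds to $\kappa=0$. Let $n=2r+1$ be the largest odd integer not exceeding $N$. Because
$$\big(\mathrm e^{-(1-\kappa)t^2/4}\mathrm H_i\big)'=\frac{\mathrm e^{-(1-\kappa)t^2/4}}{1+\lambda}\,(i\mathrm H_{i-1}-\lambda\mathrm H_{i+1}),$$
the sum for $S'$ telescopes. This gives
$$S(t)=s_n\int_t^\infty\varphi_n,\qquad s_n=\frac{(2\pi)^{1/4}\lambda^{r+1}\sqrt{n!}}{\sqrt{1+\lambda}\;2^rr!}. \tag{2.6}$$
The function $\varphi_n$ is positive on its last arch. By Lemma 2.1(ii), the areas of its arches decrease strictly towards the origin. Hence the integral is positive for $t\ge0$, and $S$ is even. ∎

### 2.4 Cardinal functions

Let $L_j$ be the element of $\operatorname{span}\{G_{t_1},\dots,G_{t_N}\}$ with $L_j(t_n)=\delta_{jn}$. Its integral with respect to $\mu$ is $w_j$. Define
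$$g=\varphi'(t_j)L_j/\varphi .$$
The only singularity of $g$ is a simple pole at $t_j$ with residue one, and
$$w_j/\omega_j=\varphi'(t_j)\int\rho\,\psi\,g. \tag{2.7}$$

We study $g$ by undoing one application of $T$. Let $\mathcal P$ be the class of real analytic functions on $\mathbb R$ of at most polynomial growth. The operator $T$ is injective on $\mathcal P$, as the Fourier transform shows. For $c\in\mathbb R$ put
$$D_cF(z)=(z-c)F(z)-\sigma^2F'(z)=-\sigma^2\frac{(G_cF)'(z)}{G_c(z)},\qquad I_c^\pm F(z)=\frac1{\sigma^2G_c(z)}\int_z^{\pm\infty}G_cF .$$
The operators $D_c$ commute. Zeros are always counted with multiplicity. We use three elementary facts.

**(D1)** If $F$ has polynomial growth at $\pm\infty$, then $I_c^\pm F$ is the unique solution $U$ of $D_cU=F$ with polynomial growth there. If $F$ is bounded, this solution tends to zero there.

**(D2)** If $F,F'\in\mathcal P$, integration by parts gives $T(D_cF)(t)=(t-c)TF(t)$. If $F\in\mathcal P$ and $TF(c)=0$, then $I_c^+F=I_c^-F\in\mathcal P$, and hence $T(I_c^\pm F)(t)=TF(t)/(t-c)$.

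**(D3)** Suppose that $U$ has at least $Z$ zeros on an open interval and that $G_cU\to0$ at $e$ infinite endpoints of the interval. By Rolle's theorem, $D_cU$ has at least $Z-1+e$ zeros on it.

In particular, the division in (D2) removes at least one zero and preserves boundedness.

**Lemma 2.5.** *Let $f\neq0$ be a linear combination of $G_{t_1},\dots,G_{t_N}$, and let $\theta\in\mathbb R$. Then $\mathrm H_N\cdot(f/\varphi-\theta)=TF$ for a function $F\in\mathcal P$ with at most $N$ zeros. If $\theta=0$, then $F$ is bounded and has at most $N-1$ zeros.*

*Proof.* By (2.1), $f(t)-\theta\varphi(t)=\int G(t-s)\,\mathrm d\eta(s)$. Here $\eta$ consists of point masses at the nodes and a positive multiple of $-\theta\rho\psi\,\mathrm ds$. The function $\mathrm H_N/\varphi$ is a multiple of $\mathrm e^{(1-\kappa)t^2/4}$, and
$$\mathrm e^{(1-\kappa)t^2/4}G(t-s)=\mathrm e^{(1+\kappa)s^2/4}\exp\Big(-\frac{\lambda(t-s/\lambda)^2}{2\sigma^2}\Big).$$
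The last Gaussian has variance $\sigma^2/\lambda>\sigma^2$. With $\sigma_1^2=\sigma^2(1/\lambda-1)$, we may therefore take $F$ to be a constant multiple of
$$\int\exp\Big(-\frac{(z-s/\lambda)^2}{2\sigma_1^2}\Big)\mathrm e^{(1+\kappa)s^2/4}\,\mathrm d\eta(s).$$
Since $\mathrm e^{(1+\kappa)s^2/4}\rho\psi$ is a multiple of $\mathrm H_N$, this is a combination of $N$ Gaussians plus $\theta$ times a polynomial. Moreover,
$$\mathrm e^{z^2/(2\sigma_1^2)}F(z)=\int \mathrm e^{zs/(\lambda\sigma_1^2)}\,\mathrm d\tilde\eta(s),$$
where $\tilde\eta$ is $\eta$ multiplied by a positive function.

If $\theta=0$, this is a non-trivial sum of $N$ exponentials, which has at most $N-1$ zeros. If $\theta\ne0$, apply $\prod_n(\lambda\sigma_1^2\,\mathrm d/\mathrm dz-t_n)$. This multiplies $\tilde\eta$ by $\mathrm H_N$, which removes the point masses and leaves a non-zero measure of one sign. The result has no zeros, so $F$ has at most $N$ by Rolle's theorem. ∎

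**Theorem 2.6.** *There is a probability density $\nu$ on $\mathbb R$ such that*
$$g(t)=\frac{G(t-t_j)}{t-t_j}+TM(t),\qquad M(z)=\frac{\sqrt{2\pi}}\sigma\begin{cases}\int_z^\infty\nu,&z>t_j,\\[2pt]-\int_{-\infty}^z\nu,&z<t_j.\end{cases} \tag{2.8}$$
*If $t_j>0$, then $\nu(z)\ge\nu(-z)$ for almost every $z>0$.*

*Proof.* Apply Lemma 2.5 to $f=\varphi'(t_j)L_j$, and use (D2) to divide by the $N-1$ factors $t-t_n$ with $n\neq j$. For $\theta=0$ we get $(t-t_j)g=Tm$, where $m\in\mathcal P$ is bounded and has no zeros. As $Tm(t_j)=1$, we have $m>0$. Since $T$ is injective and fixes linear functions, the case of general $\theta$ shows that $m(z)-\theta(z-t_j)$ has at most one zero.

Define $M=I_{t_j}^+m$ on $(t_j,\infty)$ and $M=I_{t_j}^-m$ on $(-\infty,t_j)$. On each half-line,
$$D_{t_j}(M-\theta)=m-\theta(z-t_j).$$
By (D3), $M$ takes each value at most once on each half-line. It is positive on the right one, negative on the left one, and vanishes at $\pm\infty$. Hence it decreases on both. Its jump at $t_j$ is $\sigma^{-2}\int G_{t_j}m=\sqrt{2\pi}/\sigma$. Thus $\nu=-\sigma M'/\sqrt{2\pi}$, defined away from $t_j$, is a probability density. Integration by parts, with the jump included, gives
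$$(t-t_j)TM(t)=Tm(t)-G(t-t_j),$$
which is (2.8).

Now let $c=t_j>0$ and $m^*(z)=m(-z)$. By (D2),
$$(t^2-c^2)\big(g(t)+g(-t)-\theta\big)=TF_\theta(t),\qquad F_\theta=D_{-c}m-D_cm^*-\theta D_{-c}D_c1 .$$
The left side is even, so $F_\theta$ is even. The nodes are symmetric, so $g(t)+g(-t)$ has the form $f/\varphi$ required in Lemma 2.5. Its only poles are $\pm c$. After $N-2$ divisions we find that $F_\theta$ has at most two zeros and $F_0$ at most one. Being even, $F_0$ then has none, and it is positive because $TF_0(c)=2c$.

Put $\Delta_\pm=I_c^\pm m-I_{-c}^+m^*$. Since $I_{-c}^+m^*(z)=-I_c^-m(-z)$, the function $M(z)+M(-z)$ equals $\Delta_+$ on $(c,\infty)$ and $\Delta_-$ on $(0,c)$. It remains to show that both $\Delta_+$ and $\Delta_-$ decrease on $(0,\infty)$. By (D1),
$$D_c(\Delta_\pm-\theta)=m-m^*+2c\,I_{-c}^+m^*-\theta(z-c)=I_{-c}^+F_\theta .$$
By (D3), $I_{-c}^+F_\theta$ has at most one zero on $(0,\infty)$ and at most two on $\mathbb R$.

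Another application of (D3) shows that $\Delta_+$ is injective on $(0,\infty)$. Since $\Delta_+=I_c^+I_{-c}^+F_0$ is positive and tends to zero at $+\infty$, it decreases there.

For $\Delta_-$, observe that $G_c\Delta_-\to0$ at $-\infty$, because $G_c(z)/G_{-c}(z)=\mathrm e^{2cz/\sigma^2}$. By (D3), $\Delta_-$ takes each value at most twice on $\mathbb R$. It is even, and therefore injective on $(0,\infty)$. It tends to $-\infty$ at $+\infty$, so it also decreases there. ∎

Define
$$\Psi(b)=\operatorname{sign}(\psi'(t_j))\int_{t_j}^b\varphi,\qquad V(b)=\int_{t_j}^b(z-t_j)\,T(\psi^2)(z)\,\mathrm dz\ \ge0 .$$
The next lemma expresses the weight through the mean of $\Psi$ under $\nu$ and bounds the mean of $V$.

**Lemma 2.7.** *We have*
$$\frac{w_j}{\omega_j}=p_j+\lambda^E|\varphi'(t_j)|\,\frac{\sqrt{2\pi}}\sigma\int\Psi\nu\qquad\text{and}\qquad\frac{\sqrt{2\pi}}\sigma\int V\nu\le\tanh\tau. \tag{2.9}$$

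*Proof.* For integrable $F$, Fubini's theorem gives
$$\int MF=\frac{\sqrt{2\pi}}\sigma\int\nu(b)\Big(\int_{t_j}^bF\Big)\mathrm db. \tag{2.10}$$
Insert (2.8) into (2.7). The first term contributes $p_j$ by (2.4) and (2.1). In the second, $\int\rho\psi\,TM=\lambda^E\int\varphi M$. With (2.10), this proves the identity.

By (2.1), there are numbers $c_n$, independent of $i$, such that
$$\int g\,\psi\,\psi_i=\lambda^i\sum_{n=1}^Nc_n\psi_i(t_n).$$
For $i=N$ this gives $\int g\psi^2=0$. At every node we have $\sqrt{N+1}\,\psi_{N+1}=-\sqrt N\psi_{N-1}$. The cases $i=N\pm1$ and (2.2) therefore give, for some number $X$,
$$\int(t-t_j)g\psi^2=(\lambda^{-1}-\lambda)X,\qquad\int g\,(\psi^2)'=(\lambda^{-1}+\lambda)X .$$
The product $g\psi^2$ is smooth and decays rapidly, so integration by parts yields
$$\int(-g')\psi^2=\coth\tau\int(t-t_j)g\psi^2. \tag{2.11}$$
From (2.8) and its proof,
$$-g'=\frac{G(t-t_j)}{(t-t_j)^2}+\frac{\sqrt{2\pi}}\sigma T\nu,\qquad(t-t_j)g=T\big[(z-t_j)M+\sqrt{2\pi}\,\sigma\nu\big].$$
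Substitute these in (2.11), and use (2.10) and $\sigma^2\coth\tau=2\cosh\tau$:
$$\frac{\sqrt{2\pi}}\sigma\int\Big[\coth\tau\;V+(2\cosh\tau-1)\,T(\psi^2)\Big]\nu=\int\frac{G(t-t_j)\psi(t)^2}{(t-t_j)^2}\,\mathrm dt .$$
The right side is at most one by (2.4), and the second term on the left is positive. ∎

### 2.5 Kernel quadrature weights

In view of (2.9), we must bound the negative part of $\Psi$ by a small multiple of $V$. For $Y>0$ define
$$P(Y)=\frac1{\pi^{3/2}\sqrt Y}\int_0^\pi\!\!\int_0^\pi\sin^2x\;\mathrm e^{-(x-x')^2/(4Y)}\,\mathrm dx\,\mathrm dx',\qquad\Gamma(Y)=\min\big(1,\sqrt{\pi/Y}\big)P(Y).$$
Let $X$, $U$ and $Z$ be independent, where $X$ has density $(2/\pi)\sin^2x$ on $[0,\pi]$, $U$ is uniform on $[0,\pi]$, and $Z$ is standard normal. Then $P(Y)=\mathbb P(X+\sqrt{2Y}Z\in[0,\pi])$, so $P$ is decreasing. From the definition, $Y\Gamma(Y)$ is increasing. Since $\mathbb E(X-U)^2=\pi^2/6-1/2<1.16$, Jensen's inequality gives
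$$P(Y)\ge\tfrac12\sqrt{\pi/Y}\;\mathrm e^{-0.29/Y}. \tag{2.12}$$

**Lemma 2.8.** *Let $Y=\xi^2\sinh\tau$. If $c\ge t_j+h$ and $(c,b)$ is contained in an arch, then*
$$\int_c^b|\psi|\le\Lambda V(b),\qquad\Lambda=\frac{2\xi^2}{\pi|\psi'(t_j)|\sqrt{\Gamma(Y)}} .$$

*Proof.* Write $V(b)=\int\psi^2\chi$, where $\chi=T[(z-t_j)\mathbf 1_{[t_j,b]}]\ge0$. We keep the contributions of two intervals.

On $[t_j,t_j+h]$, use Lemma 2.1(i) and replace $b$ by $t_j+h$ in $\chi$. The contribution is at least
$$\frac{\psi'(t_j)^2}{\xi^4}\int_0^\pi\!\!\int_0^\pi x'\sin^2x\;\frac{\mathrm e^{-(x-x')^2/(4Y)}}{\sqrt{4\pi Y}}\,\mathrm dx\,\mathrm dx'=\frac{\pi^2\psi'(t_j)^2}{4\xi^4}P(Y).$$
Here the symmetry $(x,x')\mapsto(\pi-x,\pi-x')$ allowed us to replace $x'$ by $\pi/2$.

For $t\in(c,b)$ let $u=\min(t-c,b-t)$. Log-concavity of the normal tail gives $\mathbb P(|Z|>x)\le\mathrm e^{-x\sqrt{2/\pi}}\le(1+x\sqrt{2/\pi})^{-1}$. Restricting the convolution to $|z-t|\le u$, we obtain
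$$\chi(t)\ge(t-t_j)\,\mathbb P(\sigma|Z|\le u)\ge\frac{(h+u)\,u}{\sigma\sqrt{\pi/2}+u}\ge\min\big(1,\sqrt{\pi/Y}\big)\,u .$$
Lemma 2.2(i) now gives
$$V(b)\ge\frac{\pi^2\psi'(t_j)^2}{4\xi^4}P(Y)+\frac14\min\big(1,\sqrt{\pi/Y}\big)\Big(\int_c^b|\psi|\Big)^2 .$$
The inequality of arithmetic and geometric means completes the proof. ∎

We can now prove the main result.

**Theorem 2.9.** *For every $N\ge1$ and $\ell>0$, the kernel quadrature weights at the nodes (1.2) satisfy*
$$w_j\ge\tfrac19\,p_j\,\omega_j>0,\qquad j=1,\dots,N.$$

*Proof.* *Step 1: comparison of $\Psi$ with $V$.* By Lemma 2.1(ii), the areas $a_n$ increase away from the origin. On $[0,t_j]$ the function $\Psi$ is an alternating sum of decreasing terms, the first of which is positive. So $\Psi\ge0$ there, and clearly also on $[t_j,t_{j+1})$.

Let $t_n\le b\le t_{n+1}$ with $n>j$. If $n-j$ is odd, then $\Psi(t_n)=a_j-a_{j+1}+\dots+a_{n-1}\ge0$. Lemmas 2.2(ii) and 2.8 then give
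$$\Psi(b)\ge-\int_{t_n}^b|\varphi|\ge-B\Lambda V(b).$$
If $n-j$ is even, then $\Psi$ and $V$ both increase on the arch, and the bound $\Psi\ge-B\Lambda V$ is inherited from $b=t_n$.

It remains to deal with $b<0$. If $N$ is odd, then $\Psi$ is even. Since $T(\psi^2)$ is even, $V(-b)\ge V(b)$ for $b\ge t_j$. Hence $\Psi\ge-B\Lambda V$ on all of $\mathbb R$. If $N$ is even, then $t_j>0$ and $\Psi(-b)=2\Psi(0)-\Psi(b)$, so
$$\int\Psi\nu=\int_0^\infty\Big[\Psi(b)\big(\nu(b)-\nu(-b)\big)+2\Psi(0)\nu(-b)\Big]\mathrm db .$$
Here $\Psi(0)\ge0$, and $0\le\nu(b)-\nu(-b)\le\nu(b)$ by Theorem 2.6. For both parities we conclude that
$$\int\Psi\nu\ge-B\Lambda\int V\nu .$$

If $N\le2$, then $j=N$, and the same argument gives $\int\Psi\nu\ge0$ and $w_j\ge p_j\omega_j$. Assume from now on that $N\ge3$. By (2.9), $w_j/\omega_j\ge p_j-\varepsilon$, where $\varepsilon=\lambda^E|\varphi'(t_j)|B\Lambda\tanh\tau$. Explicitly,
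$$\varepsilon^2=\frac{4\xi^4\tanh^2\tau\,\cosh(\tau/2)}{\pi^2\,\Gamma(Y)}\exp\big(-y-d(\tau)\,t_j^2/4\big). \tag{2.13}$$

*Step 2: reduction to a scalar inequality.* Use Lemma 2.3 with $\tau_0=\tau/2$, Lemma 2.1(iii) with $N/E\ge6/7$, and (2.5). They give
$$p_j^2\ge\frac{24}{7\pi}\,\xi^2\sinh(\tau/2)\exp\big(-y/3-d(\tau)\,t_j^2/4\big).$$
As $Y\ge y$ and $Y\Gamma(Y)$ is increasing, $\Gamma(Y)\ge\Gamma(y)\,\tau/\sinh\tau$. Therefore
$$\frac{\varepsilon^2}{p_j^2}\le\frac76\,\Theta(\tau)^2\,\Phi(y),\qquad\Theta(\tau)=\frac{\tanh\tau\,\cosh(\tau/2)}\tau,\qquad\Phi(y)=\frac{2y\,\mathrm e^{-2y/3}}{\pi\,\Gamma(y)} .$$

*Step 3: the scalar inequality.* We show that $\Theta(\tau)^2\Phi(y)\le2/3$. The function $y^s\mathrm e^{-2y/3}$ is largest at $y=3s/2$. By (2.12) and the monotonicity of $P$,
$$\begin{aligned}
0<y\le\tfrac32:&\qquad\Phi(y)\le\frac{3}{\pi\,\mathrm e\,P(3/2)}<0.60,\\
\tfrac32\le y\le\pi:&\qquad\Phi(y)\le4\pi^{-3/2}\,\mathrm e^{0.29/1.5}\,y^{3/2}\mathrm e^{-2y/3}<0.66,\\
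y\ge\pi:&\qquad\Phi(y)\le4\pi^{-2}\,\mathrm e^{0.29/\pi}\,y^2\mathrm e^{-2y/3}<0.55 .
\end{aligned}$$
For $\tau\le2$ we have $\kappa^2<0.6$, so $(1+\kappa^2)^2(1-\kappa^2)\ge1$ and
$$\Theta(\tau)=\frac{2\kappa}{\tau(1+\kappa^2)\sqrt{1-\kappa^2}}\le1 .$$
For $2\le\tau\le4$, the inequality $\cosh(\tau/2)\le\tau$ holds at the endpoints, and hence throughout by convexity. So again $\Theta\le1$. For $\tau\ge4$, (2.3) gives $y\ge8$ and $\Theta^2\le\mathrm e^\tau/16\le\mathrm e^{y/2}/16$. Then
$$\Theta^2\Phi\le\frac{\mathrm e^{0.29/\pi}}{4\pi^2}\,y^2\mathrm e^{-y/6}\le\frac{36\,\mathrm e^{0.29/\pi}}{\pi^2\mathrm e^2}<0.55 .$$
Thus $\varepsilon\le\sqrt{7/9}\;p_j<\frac89p_j$ in all cases. ∎

**Remark 2.10.** We have not optimised the constant $1/9$, but it cannot be replaced by $1$. For $N=3$ and $\ell=1$, direct calculation gives $w_2\approx0.4370$ and $p_2\omega_2\approx0.4421$. The scaling (1.2) is the choice $\alpha=1/\sqrt2$ recommended in [6]. We make no claim about the weights $w_n$ for other scalings.

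### 2.6 Effect of the length-scale

From here on, $c$ and $C$ denote positive absolute constants whose values may change. The classical asymptotics of the largest Hermite zero [11, Section 6.32] state that $N^{1/6}(2\sqrt E-t_N)$ has a positive limit. Hence
$$cN^{1/3}\le\xi_N^2\le CN^{1/3},\qquad t_j^2\le C\xi_j^6. \tag{2.14}$$

**Theorem 2.11.** *Let $N\ge3$, $\ell>0$ and $\zeta_j=\tau E-x_j^2/2$. Then, for every $j$,*
$$c\min(1,\sqrt{y_j})\le\frac{w_j}{\omega_j}\le C\min(1,\sqrt{y_j}) \tag{2.15}$$
*and*
$$\Big|\frac{w_j}{\omega_j}-1\Big|+\Big|\frac{\widetilde w_j}{\omega_j}-1\Big|\le C\mathrm e^{-c\zeta_j}. \tag{2.16}$$
*In particular, $\max_j|\widetilde w_j/w_j-1|\le C\exp(-cN\min(\ell,1)^3)$ whenever $N\min(\ell,1)^3\ge1$.*

*Proof.* Note that $\zeta=\zeta_j=y+d(\tau)t_j^2/4\ge y\ge2\tau$ and $\mathrm e^{-\zeta}=\lambda^E/\rho(t_j)^2$. The lower bound in (2.15) follows from Theorem 2.9 and Lemma 2.3 with $\tau_0=\min(\tau,\xi^{-2})$, together with Lemma 2.1(iii), (2.5) and (2.14).

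*The weights $w_j$ for $y\le1$.* By positivity and (1.1),
$$w_j\le\mu(k(x_j,\cdot))=\frac{\ell}{\sqrt{1+\ell^2}}\,\mathrm e^{-x_j^2/(2+2\ell^2)}\le\ell\,\mathrm e^{-x_j^2/2}\,\mathrm e^{\ell^2x_j^2/2}.$$
Now $\tau\le1/2$, so $\ell$, $\kappa$ and $\tau$ are comparable, and $\ell^2x_j^2\le C\tau^3t_j^2\le C$ by (2.14). Lemma 2.1(iii) gives $\omega_j\ge c\sqrt\tau\,\xi^{-1}\mathrm e^{-x_j^2/2}$. Hence $w_j/\omega_j\le C\sqrt y$. As $\zeta\le C$ in this case, the bound for $w_j$ in (2.16) holds too.

*The weights $w_j$ for $y\ge1$.* Lemma 2.1(i) gives $\int_{t_j}^{t_j+h}|\psi|\le5|\psi'(t_j)|\xi^{-2}$. On $[0,t_j]$ we have $|\Psi|\le\int_{t_j}^{t_j+h}|\varphi|$ by Lemma 2.1(ii). For $b\ge t_j$, the alternating sum $|\Psi(b)|$ is at most the largest integral of $|\varphi|$ over the intersection of $(t_j,b)$ with an arch. Finally, $|\Psi(-b)|\le2\Psi(0)+|\Psi(b)|$. Lemmas 2.2(ii) and 2.8 therefore give
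$$|\Psi|\le B\big(15|\psi'(t_j)|\xi^{-2}+\Lambda V\big)\quad\text{on }\mathbb R .$$
By (2.9) and Lemma 2.1(iii),
$$|w_j/\omega_j-p_j|\le\varepsilon+Cy^{-1/2}\mathrm e^{-\zeta/2}.$$
Since $\Gamma(Y)\ge c/(1+Y)$ and $Y\le y\mathrm e^\tau$, (2.13) gives $\varepsilon^2\le Cy^3\mathrm e^{3\tau/2-\zeta}\le C\zeta^3\mathrm e^{-\zeta/4}$.

To bound $1-p_j$, use $\lambda^{i+1/2}\le\lambda^{E/2}\lambda^{(i+1/2)/2}$ for $i\ge N$ and Mehler's formula with $\tau/2$ in place of $\tau$. Because $\tanh(\tau/4)\ge\kappa/2$,
$$1-p_j\le\sqrt{2\cosh(\tau/2)}\;\lambda^{E/2}\,\mathrm e^{(\kappa-\tanh(\tau/4))t_j^2/2}\le\sqrt2\,\mathrm e^{\tau/4-\zeta/2}.$$
This proves the remaining claims about $w_j$.

*The weights $\widetilde w_j$.* Let $n$ be as in (2.6), let $t_*$ be the largest zero of $\psi_n$, and put $q_n=n+\frac12-t^2/4$ and $\xi_*^2=q_n(t_*)$. The differential equation gives
$$\int_{t_*}^\infty q_n\psi_n^2=\int_{t_*}^\infty\psi_n'^2\ge0,\qquad\frac12\int_{t_*}^\infty t\,\psi_n^2=\psi_n'(t_*)^2\le\xi_* .$$
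Since $q_n\le\xi_*^2-t_*(t-t_*)/2$, Lemma 2.2(i) and (2.14) yield
$$\Big(\int_{t_*}^\infty\psi_n\Big)^2\le4\int_{t_*}^\infty(t-t_*)\psi_n^2\le\frac{16\,\xi_*^3}{t_*^2}\le Cn^{-1/2}.$$
By Lemma 2.1(ii), the integral of $\psi_n$ over any interval in $[0,\infty)$ is then at most $Cn^{-1/4}$ in modulus. The second mean value theorem gives $|\int_0^{t_j}\varphi_n|\le Cn^{-1/4}/\rho(t_j)$.

Stirling's formula gives $s_n\le Cn^{1/4}\lambda^{N/2}$. Also, $R_{\lambda,N}(0)$ is a partial sum of the alternating series for $(1+\lambda)^{-1/2}$, so $|S(0)-1|\le\sqrt2\,\lambda^{N/2}$. Hence, by (2.6),
$$|S(t_j)-1|\le C\lambda^{N/2}/\rho(t_j)=C\mathrm e^{\tau/4-\zeta/2},$$
which completes the proof of (2.16).

For the last assertion, note that $\zeta_j\ge E\,d(\tau)\ge cN\min(\ell,1)^3$. Under the stated condition, (2.14) and (2.15) give $w_j\ge c\,\omega_j$. ∎

## 3 Convergence analysis

This section uses the preceding bounds to treat integrands that need not belong to $\mathcal H$. We assume that $N\ge3$ and write $\widetilde Q_k(f)=\sum_n\widetilde w_nf(x_n)$.

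**Theorem 3.1.** *For every $\ell>0$,*
$$\max\Big(\sum_n|w_n|,\ \sum_n|\widetilde w_n|\Big)\le1+C\mathrm e^{-c\tau N}. \tag{3.1}$$
*If the $N$-point rule uses the length-scale $\ell_N$, then $Q_k(f)\to\mu(f)$ for every bounded continuous $f$ if and only if $N\ell_N\to\infty$. The same holds for $\widetilde Q_k$.*

*Proof.* The remainder formula of Gaussian quadrature gives
$$0\le\sum_nw_n^{\rm GH}t_n^{2m}\le\mu(t^{2m}),$$
with equality on the right for $m<N$. Expansion in power series therefore gives $\sum_n\omega_n\mathrm e^{sx_n^2/2}\le(1-s)^{-1/2}$ for $0\le s<1$. In particular, $\sum_n\omega_n\le1$. We may take $c\le1/2$ in (2.16), and then
$$\sum_n|w_n-\omega_n|+\sum_n|\widetilde w_n-\omega_n|\le C\mathrm e^{-c\tau N}. \tag{3.2}$$
This proves (3.1).

Suppose that $N\ell_N\to\infty$. Then $N\kappa\to\infty$ and $N\tau\to\infty$. For $s\in\mathbb R$, the Taylor coefficients of $\mathrm e^{(1-\kappa)t^2/2}\cos(s\sqrt\kappa\,t)$ are bounded in modulus by those of $F(t)=\mathrm e^{(1-\kappa)t^2/2}\cosh(s\sqrt\kappa\,t)$. With $r^2=1+\kappa/2$ we have $(1-\kappa)r^2\le1-\kappa/2$. The moment inequalities above give
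$$\Big|\sum_n\omega_n\cos(sx_n)-\mathrm e^{-s^2/2}\Big|\le\sqrt\kappa\,r^{-2N}\mu\big(F(r\,\cdot)\big)\le\sqrt2\,(1+\kappa/2)^{-N}\mathrm e^{3s^2/2}\to0 .$$
By (3.2), the Fourier transforms of the symmetric positive measures $\sum_nw_n\delta_{x_n}$ and $\sum_n\widetilde w_n\delta_{x_n}$ converge pointwise to that of $\mu$. Lévy's continuity theorem gives the claimed convergence.

Conversely, $x_n^2\le4\kappa E\le2\ell_NE$. If $N\ell_N$ is bounded along a subsequence, the corresponding nodes stay in a fixed interval. Convergence then fails for any bounded continuous $f\ge0$ that vanishes on this interval but not identically. ∎

Inequality (3.1) verifies the hypothesis of the convergence theorem in [6, Section 3].

To obtain rates we need a bound, uniform in $\ell$, on the worst-case error $e(Q_k)=\sup_{\|f\|_{\mathcal H}\le1}|\mu(f)-Q_k(f)|$. The following one is not sharp for integration, but it suffices. It is the Gaussian instance of the $L^2$ estimate of Melkman and Micchelli [7], and we include a direct proof.

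**Lemma 3.2.** *We have $e(Q_k)^2\le(1-\lambda)\lambda^N$.*

*Proof.* The rule $Q_k$ integrates the kernel interpolant, which is an orthogonal projection in $\mathcal H$. So it is enough to consider $f\in\mathcal H$ vanishing at the nodes. Let $f_i$ be its coefficients in the $L^2(\mu)$-orthonormal eigenbasis, and put $F=\sum_if_i\psi_i$. Then $F$ is a Schwartz function that vanishes at the zeros of $\psi$. Integration by parts gives
$$\sum_i(i-N)f_i^2=\int(F'^2-qF^2)=\int\psi^2\big((F/\psi)'\big)^2\ge0 .$$
Since $\mathrm e^x\ge1+x$, it follows that
$$(1-\lambda)\lambda^N\|f\|_{\mathcal H}^2=\sum_i\mathrm e^{\tau(i-N)}f_i^2\ge\sum_if_i^2\ge\mu(f)^2. \qquad∎$$

For $f\in C^r(\mathbb R)$ write $\|f\|_r=\max_{0\le i\le r}\sup|f^{(i)}|$.

**Theorem 3.3.** *For each integer $r\ge1$ there is a constant $C_r$ such that, whenever $1/N\le\ell\le1$,*
$$|\mu(f)-Q_k(f)|\le C_r\|f\|_r\Big[(\ell/N)^{r/2}+\mathrm e^{-N\ell/5}\Big].$$
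*In particular, the choice $\ell=5r(\log N)/N$ gives the error $O(N^{-r}(\log N)^{r/2})$.*

*Proof.* Assume that $\|f\|_r\le1$, and note that $0.96\,\ell\le\tau\le\ell$. The nodes lie in $[-L,L]$ with $L=2\sqrt{\tau E}$. Let $f_1$ be $f$ multiplied by a smooth cut-off that equals one on $[-L,L]$ and vanishes outside $[-L-1,L+1]$. Then $\|f_1\|_r\le C_r$, $Q_k(f_1)=Q_k(f)$ and $|\mu(f-f_1)|\le\mathrm e^{-2\tau N}$.

Fix a real even Schwartz function $\eta$ whose Fourier transform equals one near the origin and is supported in $[-1,1]$. Put $\Omega=\sqrt{N\tau}/\ell$ and $f_2=f_1*\Omega\eta(\Omega\,\cdot)$. Taylor's theorem gives $\sup|f_1-f_2|\le C_r\Omega^{-r}$. By (3.1), the integration error for $f_1-f_2$ is at most $C_r(\ell/N)^{r/2}$.

The kernel has the Fourier transform $\sqrt{2\pi}\,\ell\,\mathrm e^{-\ell^2s^2/2}$, and the transform of $f_2$ is supported in $[-\Omega,\Omega]$. Therefore
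$$\|f_2\|_{\mathcal H}^2\le\frac{\mathrm e^{\ell^2\Omega^2/2}}{\sqrt{2\pi}\,\ell}\,\|f_2\|_{L^2(\mathbb R)}^2\le C\,\frac{L+1}\ell\,\mathrm e^{N\tau/2}.$$
Since $1-\lambda\le\ell$, Lemma 3.2 bounds the integration error for $f_2$ by $C\sqrt{L+1}\,\mathrm e^{-N\tau/4}\le C\mathrm e^{-N\ell/5}$. ∎

The usual construction with bump functions between the nodes in $[0,1]$ shows that every $N$-point rule has worst-case error at least $c_rN^{-r}$ over $\|f\|_r\le1$. The rate in Theorem 3.3 is thus optimal apart from the logarithmic factor.

## 4 Tensor product rules

Consider the kernel $\prod_{i=1}^d\exp(-(x_i-x_i')^2/(2\ell_i^2))$ and the standard Gaussian measure $\mu^d$ on $\mathbb R^d$. As nodes take the Cartesian product of the sets (1.2) with parameters $(N_i,\ell_i)$, and let $\tau_i$ correspond to $\ell_i$. The kernel matrix and the right side of (1.1) are then Kronecker products. So the kernel cubature rule is $Q_k^d=Q_{k,1}\otimes\dots\otimes Q_{k,d}$, as in [6, Section 4].

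**Theorem 4.1.** *All weights of $Q_k^d$ are positive, for every $d$, $N_1,\dots,N_d$ and $\ell_1,\dots,\ell_d$. If every $N_i\ge3$, the following also hold.*

(i) *The sum of the weights is at most $W=\exp\big(C\sum_i\mathrm e^{-c\tau_iN_i}\big)$.*

(ii) *For fixed $d$, a sequence of these rules with $\min_iN_i\to\infty$ converges for every bounded continuous integrand if and only if $N_i\ell_i\to\infty$ for each $i$.*

(iii) *If $1/N_i\le\ell_i\le1$ for each $i$, and $f$ and its unmixed partial derivatives up to order $r$ are continuous and bounded by one, then*
$$|\mu^d(f)-Q_k^d(f)|\le C_rW\sum_{i=1}^d\Big[(\ell_i/N_i)^{r/2}+\mathrm e^{-N_i\ell_i/5}\Big].$$

*Proof.* Each weight is a product of univariate weights, so positivity and (i) follow from Theorem 2.9 and (3.1).

The Fourier transform of a product measure is the product of the transforms. The proof of Theorem 3.1 therefore gives sufficiency in (ii). Necessity follows by taking an integrand that depends on one coordinate only.

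For (iii), write
$$\mu^d-Q_k^d=\sum_{i=1}^dQ_{k,1}\otimes\dots\otimes Q_{k,i-1}\otimes(\mu-Q_{k,i})\otimes\mu^{d-i}.$$
Apply Theorem 3.3 in the $i$th variable and (3.1) in the preceding ones. ∎

In particular, the sum of the weights is bounded independently of the dimension as soon as $\min_i\tau_iN_i\ge c^{-1}\log d$.
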